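# Short proofs of linear convergence for primal-dual proximal splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Valkonen used partial strong submonotonicity to estimate the error of preconditioned proximal point methods. He deduced that primal-dual proximal splitting converges linearly to certain strictly complementary solutions of Lasso and denoising problems. We prove this linear convergence without any regularity theory of set-valued maps. Near such a solution, one step acts on the error as a linear map $L$ with $L^2=\lambda L$, which gives the exact rate. A one-step rescaling argument then gives Q-linear convergence for all data, using neither strict complementarity nor the error bounds of Hoffman and Robinson. We also obtain Valkonen's general Hilbert space estimates directly by expanding a square.

## 1 Introduction

How much variational analysis does it take to see that a primal-dual method converges linearly? We ask this for the primal-dual proximal splitting (PDPS) of Chambolle and Pock [5], applied to

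$$\min_{x\in X}\max_{y\in Y}\; G(x)+\langle Kx,y\rangle-F^*(y). \tag{1.1}$$

When $G$ and $F^*$ are both strongly convex, a linear rate is already proved in [5]. Only one of them is strongly convex in the Lasso and denoising problems

$$\min_x\ \tfrac12\|Kx-b\|^2+\alpha\|x\|_1
\qquad\text{and}\qquad
\min_x\ \tfrac12\|x-b\|^2+\alpha\|Kx\|_1. \tag{1.2}$$

The main result of Valkonen [17] addresses this situation in two stages. The first is a conditional estimate: partial strong submonotonicity bounds the distance from the iterates to the solution set, both for abstract preconditioned proximal point methods [17, §3.2] and for the PDPS [17, §6.2]. The second is the linear convergence of the PDPS to certain strictly complementary solutions of (1.2) [17, §6.3].

We prove both stages in full. Our **main contributions** are as follows.

- In Section 3 we derive the abstract estimate from a single identity.
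- In Section 4 we give a one-step proof that the orbits of a firmly nonexpansive map converge Q-linearly whenever the map is locally invariant under scaling about their limit.
- In Section 5 we prove the PDPS estimate, with two misprints corrected, and then linear convergence for (1.2). We find the exact rate in the cases treated in [17], and a Q-linear rate for all other data.

The simplification of substance is in the second stage. In [17], that stage combines plain convergence of the method with growing test metrics, the conditional estimate, a splitting of submonotonicity into primal and dual conditions, and a coordinatewise verification of those conditions. We keep only plain convergence and replace the rest by the formula (5.7). The first stage was already short, and there we merely condense the testing argument of [16, 17].

Linear convergence beyond strict complementarity is known. The usual proof passes through metric subregularity; see [9, 12] for piecewise linear-quadratic problems. The step from subregularity to a rate can be made very brief [6]. Subregularity itself, however, is imported from Robinson's theorem on polyhedral multifunctions [13] or derived from Hoffman's lemma [8], as in [18]. Our argument needs neither step, and it applies in some cases where subregularity fails (Example 4.3). In exchange, it gives no bound on the rate in terms of Hoffman constants.

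The closest precedent for Section 4 is a theorem of Lins [11, Theorem 4.2]: convergent orbits of piecewise affine nonexpansive maps converge R-linearly. Together with plain convergence, it implies an R-linear rate for (1.2). The use of homogeneity and compactness to obtain rates belongs to that line of work; see also [1, 19]. In those settings a single step need not reduce the error, so one has to control powers of the map. With firm nonexpansiveness, we only need to maximise the norm after one step over an explicit compact set. This set expresses a known restriction on the directions from which a Fejér monotone sequence can approach its limit [3].

Finally, Liang, Fadili and Peyré [10] prove finite identification and local linear convergence for primal-dual methods under partial smoothness. Our treatment of strict complementarity is an elementary instance of that phenomenon. In the examples of [17], the active manifold of the nonsmooth function is a single point, so none of the general theory is needed.

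## 2 Notation

All spaces are real Hilbert spaces, and all linear operators are bounded. For a linear operator $A$, not necessarily self-adjoint, we write

$$\langle u,v\rangle_A:=\langle Au,v\rangle,\qquad
\|u\|_A^2:=\langle Au,u\rangle,\qquad
\operatorname{dist}_A^2(u,S):=\inf_{s\in S}\|u-s\|_A^2 .$$

The last two quantities may be negative. The inequality $A\ge B$ means that $\|u\|_A^2\ge\|u\|_B^2$ for all $u$.

A set-valued map $H$ is *monotone* if $\langle w-w',u-u'\rangle\ge0$ whenever $w\in H(u)$ and $w'\in H(u')$. If $f$ is convex, proper and lower semicontinuous, then $\partial f$ is monotone, and $\operatorname{prox}_{\tau f}:=(I+\tau\partial f)^{-1}$ is single-valued and everywhere defined for $\tau>0$. For these facts and the subdifferential sum and chain rules, see [2].

Convergence $u^i\to\hat u$ is *Q-linear* in a given norm if $\|u^{i+1}-\hat u\|\le q\|u^i-\hat u\|$ for some $q\in(0,1)$ and all $i$. It is *R-linear* if $\|u^i-\hat u\|\le Cq^i$ for some $C$ and some $q\in(0,1)$.

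## 3 Estimates for preconditioned proximal point methods

Let $H:U\rightrightarrows U$ have a non-empty set of roots $S:=H^{-1}(0)$. Given linear operators $M_{i+1}$, we consider any sequence that satisfies

$$w^{i+1}:=M_{i+1}(u^i-u^{i+1})\in H(u^{i+1})\qquad(i\ge0). \tag{PP}$$

### 3.1 The submonotone case

Let $Z_{i+1}$ be linear operators for which $A_i:=Z_{i+1}M_{i+1}$ is self-adjoint and $A_i\ge0$. Expanding the square of $u^i-u^*=(u^i-u^{i+1})+(u^{i+1}-u^*)$ gives

$$\|u^i-u^*\|_{A_i}^2=\|u^i-u^{i+1}\|_{A_i}^2+2\langle w^{i+1},u^{i+1}-u^*\rangle_{Z_{i+1}}+\|u^{i+1}-u^*\|_{A_i}^2 . \tag{3.1}$$

**Definition 3.1** ([17]). Let $\Xi$, $B$ and $A\ge0$ be linear operators. The map $H$ is *$(\Xi,B,A)$-partially strongly submonotone* on $\mathcal U\subset U$ if

$$\langle w,u-u^*\rangle_B+\|u-u^*\|_{A-\Xi}^2\ge\operatorname{dist}_A^2(u,S)
\qquad(u\in\mathcal U,\ w\in H(u),\ u^*\in S).$$

In [17] the set $\mathcal U$ is a neighbourhood of a root. We allow any set.

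**Theorem 3.2** ([17, §3.2]). *Suppose that for each $i$ there is a linear operator $\Xi_{i+1}$ such that $H$ is $(Z_{i+1}\Xi_{i+1},2Z_{i+1},A_{i+1})$-partially strongly submonotone on $\mathcal U$ and*

$$A_i+Z_{i+1}\Xi_{i+1}\ge A_{i+1}. \tag{3.2}$$

*If $u^1,\dots,u^N\in\mathcal U$, then*

$$\operatorname{dist}_{A_N}^2(u^N,S)\le\operatorname{dist}_{A_0}^2(u^0,S). \tag{3.3}$$

*Proof.* Let $i<N$ and $u^*\in S$. By (3.1), (3.2) and submonotonicity,

$$\|u^i-u^*\|_{A_i}^2
\ge2\langle w^{i+1},u^{i+1}-u^*\rangle_{Z_{i+1}}+\|u^{i+1}-u^*\|^2_{A_{i+1}-Z_{i+1}\Xi_{i+1}}
\ge\operatorname{dist}_{A_{i+1}}^2(u^{i+1},S).$$

Take the infimum over $u^*$ and iterate. ∎

**Remark 3.3** (What the hypothesis says). Suppose (3.2) is an equality of quadratic forms. By (3.1), the submonotonicity inequality at $(u^{i+1},w^{i+1})$ is then *equivalent* to

$$\operatorname{dist}^2_{A_{i+1}}(u^{i+1},S)+\|u^{i+1}-u^i\|_{A_i}^2\le\operatorname{dist}^2_{A_i}(u^i,S).$$

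Verifying the hypothesis therefore amounts to proving one step of the conclusion. This is why we bypass it for the problems (1.2).

**Remark 3.4** (Partial error bounds). The companion theorem of [17, §4.1] follows from the same identity. Write $d:=u^i-u^{i+1}$ and $e:=u^{i+1}-u^*$. For some $\delta\in[0,1]$ and operators $B_i:=A_{i+1}-Z_{i+1}P_{i+1}$, that theorem assumes

$$\begin{aligned}
(1-\delta)\|d\|_{A_i}^2+\|e\|^2_{A_i-B_i}+2\langle w^{i+1},e\rangle_{Z_{i+1}}&\ge0\qquad(u^*\in S),\\
\delta\|d\|_{A_i}^2+\operatorname{dist}_{B_i}^2(u^{i+1},S)&\ge\operatorname{dist}_{A_{i+1}}^2(u^{i+1},S).
\end{aligned}$$

By (3.1), the first line says $\|u^i-u^*\|_{A_i}^2\ge\delta\|d\|_{A_i}^2+\|e\|_{B_i}^2$. The second line then gives (3.3).

### 3.2 The monotone case

The following facts are classical [14, 2] and independent of Section 3.1. Let $H$ be monotone and let $M_{i+1}\equiv M$ be self-adjoint. Suppose $T:U\to U$ performs one step of (PP), so that $M(u-Tu)\in H(Tu)$. Then $T$ is *firmly nonexpansive*:

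$$\|Tu-Tv\|_M^2+\|(u-Tu)-(v-Tv)\|_M^2\le\|u-v\|_M^2. \tag{3.4}$$

Indeed, the two vectors on the left add up to $u-v$, and their $M$-inner product is non-negative by monotonicity. In particular, every fixed point $z$ of $T$ satisfies

$$\|Tu-z\|_M^2+\|u-Tu\|_M^2\le\|u-z\|_M^2. \tag{3.5}$$

**Lemma 3.5.** *Let $U$ be finite-dimensional and let $M$ be self-adjoint and positive definite. If $T:U\to U$ satisfies (3.4) and has a fixed point, then every orbit $u^{i+1}=Tu^i$ converges to a fixed point.*

*Proof.* By (3.4), $T$ is continuous. By (3.5), the orbit is bounded and $\sum_i\|u^i-Tu^i\|_M^2<\infty$. Hence it has a cluster point $\hat u$ with $T\hat u=\hat u$. Since $\|u^i-\hat u\|_M$ is non-increasing by (3.5), it tends to zero. ∎

## 4 Rates from rescaling

### 4.1 Conical maps

**Definition 4.1.** A continuous map $T$ between finite-dimensional spaces is *conical at $u$* if there is $r>0$ such that

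$$T(u+tv)=Tu+t\,[T(u+v)-Tu]\qquad(\|v\|\le r,\ 0\le t\le1).$$

This property does not depend on the norm. Affine maps have it everywhere. So does the clipping function

$$c_a(s):=\max\{-a,\min\{a,s\}\}\qquad(a>0),$$

which is affine on a short interval to either side of each point.

A map is conical if its components are. Compositions also preserve the property: if $T$ is conical at $u$ and $R$ at $Tu$, apply the definition for $R$ to the increment $T(u+v)-Tu$, which is small by continuity.

### 4.2 Linear convergence

**Theorem 4.2.** *In the setting of Lemma 3.5, let $\hat u$ be the limit of an orbit. If $T$ is conical at $\hat u$, the convergence is Q-linear in $\|\cdot\|_M$.*

*Proof.* Translate so that $\hat u=0$, and write $\|\cdot\|$ for $\|\cdot\|_M$. For some $r>0$, we have $T(tv)=tTv$ whenever $\|v\|\le r$ and $0\le t\le1$. Let $E$ be the set of fixed points of norm at most $r$, and put

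$$C:=\{v:\ \|v\|=r\ \text{ and }\ \|z\|\le\|v-z\|\text{ for all }z\in E\}.$$

The set $C$ is compact. It contains no fixed point $v$, as the choice $z=v$ shows. Thus $\|Tv\|<r$ on $C$, by (3.5) with $z=0$. By compactness, there is $q\in(0,1)$ such that $\|Tv\|\le qr$ on $C$.

Suppose $0<\|u^i\|\le r$, and write $u^i=tv$ with $\|v\|=r$ and $0<t\le1$. For each $z\in E$ the point $tz$ is fixed, so its distance from the orbit never increases. Hence

$$t\|z\|=\lim_{j\to\infty}\|u^j-tz\|\le\|u^i-tz\|=t\|v-z\|.$$

Therefore $v\in C$, and $\|u^{i+1}\|=t\|Tv\|\le q\|u^i\|$.

The same inequality is trivial if $u^i=0$. The finitely many iterates with $\|u^i\|>r$ are not fixed points, because the orbit tends to $0$. They satisfy $\|u^{i+1}\|<\|u^i\|$ by (3.5), so a larger $q<1$ covers them too. ∎

The hypothesis of the theorem does not imply an error bound near the limit.

**Example 4.3** (Conical but not subregular). On $\mathbb R^2$, let $g(u):=\|u\|-u_2$ and $f:=g^2/2$. Then $T=\operatorname{prox}_f$ satisfies (3.4) with $M=I$ and is conical at $0$. However, no inequality $\operatorname{dist}(u,S)\le\kappa\|\nabla f(u)\|$ holds near $0$, where $S$ is the set of minimisers of $f$.

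*Verification.* The function $g$ is non-negative and sublinear. Hence $f$ is convex and positively homogeneous of degree two, so $T$ is positively homogeneous. We have $S=\{0\}\times[0,\infty)$. At $u=(s^2,s)$ with $s>0$, the distance to $S$ is $s^2$, whereas $\|\nabla f(u)\|\le2g(u)\le s^3$. ∎

## 5 Primal-dual methods

### 5.1 The splitting as a proximal point method

Write $u=(x,y)$. The PDPS for (1.1) is

$$\begin{aligned}
x^{i+1}&\in(I+\tau_i\partial G)^{-1}(x^i-\tau_iK^*y^i),\\
\bar x^{i+1}&=x^{i+1}+\omega_i(x^{i+1}-x^i),\\
y^{i+1}&\in(I+\sigma_{i+1}\partial F^*)^{-1}(y^i+\sigma_{i+1}K\bar x^{i+1}).
\end{aligned} \tag{5.1}$$

As He and Yuan [7] observed, rearranging these inclusions gives (PP) with

$$H(u)=\begin{pmatrix}\partial G(x)+K^*y\\ \partial F^*(y)-Kx\end{pmatrix},
\qquad
M_{i+1}=\begin{pmatrix}\tau_i^{-1}I&-K^*\\-\omega_iK&\sigma_{i+1}^{-1}I\end{pmatrix}. \tag{5.2}$$

### 5.2 The estimate for variable step lengths

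In this subsection, $\partial G$ and $\partial F^*$ may stand for arbitrary set-valued maps. Let $\gamma,\rho\ge0$ and $\delta\in(0,1)$. Suppose the positive parameters $\tau_i,\sigma_i,\phi_i,\psi_i$ satisfy

$$\begin{aligned}
\phi_{i+1}&\le\phi_i(1+\gamma\tau_i), &\qquad \psi_{i+2}&\le\psi_{i+1}(1+\rho\sigma_{i+1}),\\
\eta_i&:=\phi_i\tau_i=\psi_i\sigma_i, & \tau_i\sigma_i\|K\|^2&\le(1-\delta)\psi_{i+1}/\psi_i .
\end{aligned} \tag{5.3}$$

Take $\omega_i:=\eta_i/\eta_{i+1}$, and set

$$Z_{i+1}:=\begin{pmatrix}\eta_iI&0\\0&\eta_{i+1}I\end{pmatrix},\qquad
\Xi_{i+1}:=\begin{pmatrix}\gamma I&2K^*\\-2K&\rho I\end{pmatrix},\qquad
A_i:=Z_{i+1}M_{i+1}=\begin{pmatrix}\phi_iI&-\eta_iK^*\\-\eta_iK&\psi_{i+1}I\end{pmatrix}.$$

**Theorem 5.1** ([17, §6.2]). *With these choices, (3.2) holds and $\|u\|_{A_i}^2\ge\delta\phi_i\|x\|^2$. Suppose also that $S\neq\emptyset$, that $H$ is $(Z_{i+1}\Xi_{i+1},2Z_{i+1},A_{i+1})$-partially strongly submonotone on $\mathcal U$ for each $i$, and that $u^1,\dots,u^N\in\mathcal U$. Then*

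$$\operatorname{dist}^2(x^N,\hat X)\le\frac{\operatorname{dist}^2_{A_0}(u^0,S)}{\delta\phi_N},
\qquad\text{where }\hat X:=\{x^*:(x^*,y^*)\in S\}.$$

*Proof.* In the quadratic form of $A_i+Z_{i+1}\Xi_{i+1}-A_{i+1}$, the coefficient of $\langle Kx,y\rangle$ is $-2\eta_i+2(\eta_i-\eta_{i+1})+2\eta_{i+1}=0$. What remains is

$$[\phi_i(1+\gamma\tau_i)-\phi_{i+1}]\,\|x\|^2+[\psi_{i+1}(1+\rho\sigma_{i+1})-\psi_{i+2}]\,\|y\|^2\ge0.$$

This proves (3.2). Completing the square in $y$ gives

$$\|u\|_{A_i}^2=\psi_{i+1}\Bigl\|y-\frac{\eta_i}{\psi_{i+1}}Kx\Bigr\|^2+\phi_i\Bigl(\|x\|^2-\frac{\tau_i\sigma_i\psi_i}{\psi_{i+1}}\|Kx\|^2\Bigr)\ge\delta\phi_i\|x\|^2. \tag{5.4}$$

Now apply Theorem 3.2 and use (5.4) on the left of (3.3). ∎

**Remark 5.2** (Two misprints). The statement in [17] differs from ours in two places.

First, it has $1-\delta$ on the other side of the last inequality of (5.3). By (5.4), our inequality is equivalent to the asserted lower bound on $A_i$, so it cannot be weakened. For a counterexample to the printed version, take $X=Y=\mathbb R$, $K=1$, $G=F^*=0$, $\gamma=\rho=0$ and $\tau_i=\sigma_i=\phi_i=\psi_i=1$. All the printed hypotheses hold, but $\|(1,1)\|_{A_i}^2=0<\delta$.

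Second, it multiplies the rows of $\Xi_{i+1}$ by $\tau_i$ and $\sigma_{i+1}$, although $Z_{i+1}$ already contains these factors. The mixed terms then fail to cancel in general. Whenever (3.2) does hold for the printed $\Xi_{i+1}$, Theorem 3.2 and (5.4) give the estimate for that choice too.

### 5.3 Application to the Lasso and denoising

Let $K\in\mathbb R^{m\times n}$ and $\alpha>0$. The problems (1.2) have the form (1.1) with

$$G(x)=\alpha\|x\|_1,\qquad F^*(y)=\tfrac12\|y\|^2+\langle b,y\rangle, \tag{L}$$

$$G(x)=\tfrac12\|x-b\|^2,\qquad F^*=\text{the indicator function of }[-\alpha,\alpha]^m. \tag{D}$$

Both objectives in (1.2) are finite, convex and coercive. They therefore have minimisers, and $S\ne\emptyset$ by the sum and chain rules.

With $c_a$ acting coordinatewise, the proximal maps for (L) are

$$\operatorname{prox}_{\tau G}(p)=p-c_{\tau\alpha}(p),\qquad \operatorname{prox}_{\sigma F^*}(p)=\frac{p-\sigma b}{1+\sigma}, \tag{5.5}$$

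and those for (D) are

$$\operatorname{prox}_{\tau G}(p)=\frac{p+\tau b}{1+\tau},\qquad \operatorname{prox}_{\sigma F^*}(p)=c_\alpha(p). \tag{5.6}$$

For constant parameters $\tau,\sigma>0$ and $\omega\in\mathbb R$, let $T$ be one step of (5.1). By the definition of the proximal map, the fixed points of $T$ are exactly the roots of $H$.

We call the parameters *standard* if $\omega=1$ and $\tau\sigma\|K\|^2<1$. In that case $M$ is self-adjoint and positive definite. The map $H$ is monotone, because its terms in $K$ are skew. So for standard parameters, Lemma 3.5 shows that every orbit converges to a root.

A root $\hat u=(\hat x,\hat y)$ is *strictly complementary* if $\|K^*\hat y\|_\infty<\alpha$ in case (L), or if every coordinate of $K\hat x$ is non-zero in case (D). The inclusion $0\in H(\hat u)$ then forces $\hat x=0$ in case (L), and $\hat y=\alpha\operatorname{sign}(K\hat x)$ in case (D). These are the situations of [17, §6.3], and part (i) of the next theorem contains the linear convergence asserted there.

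**Theorem 5.3.** *Consider the PDPS with constant parameters for (L) or (D).*

*(i) Suppose $\hat u$ is a strictly complementary root. Let $\lambda:=1/(1+\sigma)$ for (L) and $\lambda:=1/(1+\tau)$ for (D). If the parameters are standard, then from every starting point*

$$u^{i+1}-\hat u=\lambda\,(u^i-\hat u)\qquad\text{for all large } i.$$

*For arbitrary $\tau,\sigma>0$ and $\omega\in\mathbb R$, this identity holds for all $i\ge1$ when $u^0$ is close enough to $\hat u$.*

*(ii) For standard parameters and arbitrary $K$, $b$ and $\alpha>0$, every orbit converges to a root, Q-linearly in $\|\cdot\|_M$.*

*Proof.* (i) In case (L), the point $\hat x-\tau K^*\hat y$ lies in the open cube $(-\tau\alpha,\tau\alpha)^n$, on which $\operatorname{prox}_{\tau G}$ equals $0=\hat x$. In case (D), each coordinate of $\hat y+\sigma K\hat x$ has modulus greater than $\alpha$, so $\operatorname{prox}_{\sigma F^*}$ equals $\hat y$ near that point. In both cases the other proximal map is affine. Hence, for some $\varepsilon>0$ and all $e=(e_x,e_y)$ with $\|e\|<\varepsilon$,

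$$T(\hat u+e)=\hat u+Le,\qquad
Le:=\begin{cases}\lambda\,(0,\ e_y-\sigma\omega Ke_x)&\text{for (L)},\\[2pt] \lambda\,(e_x-\tau K^*e_y,\ 0)&\text{for (D)}.\end{cases} \tag{5.7}$$

In either case $L^2=\lambda L$. So if $e:=u^j-\hat u$ satisfies $\|e\|<\varepsilon$ and $\|Le\|<\varepsilon$, induction gives $u^{j+k}-\hat u=\lambda^{k-1}Le$ for all $k\ge1$. This proves the local claim.

The global claim follows from Lemma 3.5 once we know that $\hat u$ is the only root. Let $(x,y)$ be any root. The monotonicity of $\partial G$ and of $\partial F^*$ gives opposite signs for $\langle K(x-\hat x),y-\hat y\rangle$, so this number is zero. For (L), roots satisfy $y=Kx-b$, whence $y=\hat y$. For (D), they satisfy $x=b-K^*y$, whence $x=\hat x$. Strict complementarity determines the other component.

(ii) By (5.5) and (5.6), $T$ is built from affine maps and clipping functions. It is therefore conical everywhere, and Theorem 4.2 applies. ∎

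**Remark 5.4** (Conventions in [17]). The linear-rate parameter choice of [17] is stated with $\omega=1$, and its globalisation uses that value. Its formula for $\omega_i$ actually evaluates to $1/(1+\min\{\gamma\tau,\rho\sigma\})$. The local assertion in (i) covers this value as well, with no restriction on the step lengths. For the Lasso, [17] writes strict complementarity with $\alpha=1$ and has the opposite sign of $b$ in $F^*$. Neither affects (ii), which holds for all data.

**Remark 5.5** (Limiting step lengths). If $\omega=1$ and $\tau\sigma\|K\|^2=1$, the convergence in (ii) is still R-linear. As in [4], we pass to the range of $M\ge0$, with orthogonal projection $P$. By (5.1), $Tu$ depends only on $x-\tau K^*y$ and $y-\sigma Kx$, that is, on $Mu$. Thus $T=TP$. On the range of $M$, the map $PT$ satisfies (3.4), is conical, and fixes $Pu^*$ for each $u^*\in S$. By Theorem 4.2, $Pu^i$ converges Q-linearly. Since $T$ is Lipschitz, $u^{i+1}=T(Pu^i)$ converges R-linearly, and its limit is a fixed point of $T$.

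**Remark 5.6** (Piecewise linear-quadratic problems). The proximal map of a convex piecewise linear-quadratic function is continuous and affine on each of finitely many polyhedra covering the space [15, Proposition 12.30]. Such a map is conical at every point $u$, because a small ball around $u$ meets only those polyhedra that contain $u$. Part (ii) therefore holds for all such $G$ and $F^*$, provided $S\neq\emptyset$.

## 6 Conclusions

The conditional estimates of [17] follow from the identity (3.1), and the linear convergence deduced from them can be proved without them. Once the iterates are known to converge, formula (5.7) gives the exact rate at the strictly complementary solutions, and Theorem 4.2 covers all other solutions. The factor $q$ in that theorem comes from compactness, so the argument is finite-dimensional and gives no explicit constant. Error bounds remain useful when such a constant is needed.
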